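\documentclass[journal,10pt,letterpaper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pack}{\mathsf{Pack}}

\begin{document}

\title{Tight Approximation Algorithms for Beneficial Computation Offloading and Bin Packing with Fragile Objects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the mobile-edge offloading model of Chen, Jiao, Li and Fu, users with fixed transmit powers share the identical channels of one base station, and a user benefits from offloading only if its interference does not exceed a personal threshold. Maximizing the number of beneficial users is NP-hard, and all Nash equilibria of the offloading game can be arbitrarily far from optimal. In this paper, we determine how well a centralized algorithm can do, for arbitrary received powers and thresholds given in binary. We first design a deterministic efficient polynomial-time approximation scheme, which also allows arbitrary user revenues. No fully polynomial scheme exists unless $\mathrm{P}=\mathrm{NP}$. We then minimize the number of channels needed to make every user beneficial, a problem known as bin packing with fragile objects. We obtain a polynomial-time algorithm with absolute ratio $3/2$. This is optimal unless $\mathrm{P}=\mathrm{NP}$, and it closes the gap between $3/2$ and $2$ left by Bansal, Liu and Sankar. The constants in our running times are very large, so the results concern what is possible in polynomial time.
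\end{abstract}

\section{Introduction}

A mobile device can save time and energy by sending a task to a server at the edge of the network. The saving depends on the uplink rate, which falls as more devices transmit on the same channel. An operator must therefore decide which users offload and which of them share a channel.

Chen, Jiao, Li and Fu \cite{CJLF} formalized this decision. They call an offloading user \emph{beneficial} if it is no worse off than it would be computing locally, and they ask for an assignment with the most beneficial users. They prove this problem NP-hard, and take that as the reason to compute a Nash equilibrium of an offloading game instead. Their guarantee for the equilibrium weakens as the received powers spread out. This cannot be avoided: with $N$ users and $M$ channels, every equilibrium may serve $M$ users when $N-1$ could be served (Proposition~\ref{prop:nash}). It is thus natural to ask how much of this loss is really forced by NP-hardness.

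The problem differs from a multiple knapsack problem because a channel has no capacity of its own. Its capacity is set by the least tolerant user on it. The same constraint defines \emph{bin packing with fragile objects}, which Bansal, Liu and Sankar \cite{BLS} introduced for cellular frequency allocation. Each user has two parameters, and rounding either one can destroy feasibility. To our knowledge, the best previous guarantees are $1-1/e-\eps$ for the number of beneficial users, from the general theory of separable assignment \cite{FGMS}, and $2$ for the number of channels needed to serve everyone \cite{BLS}.

We determine the best polynomial-time approximation ratio of both problems, assuming $\mathrm{P}\ne\mathrm{NP}$. Throughout, there is one base station, the channels are identical, and transmit powers are fixed, as in \cite{CJLF}. Our contributions are the following.
\begin{itemize}
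\item \emph{Approximation Scheme for Beneficial Offloading}: For every $\eps>0$, we compute an assignment with at least $1-\eps$ times the optimal number of beneficial users, or the optimal revenue, in time $f(\eps)|I|^{O(1)}$, where $|I|$ is the input length (Theorem~\ref{thm:eptas}). The number of channels is part of the input, and no threshold is violated.
\item \emph{Optimal Approximation for Channel Minimization}: If $\chi$ channels suffice to make all users beneficial, we find a solution with at most $3\chi/2$ channels in polynomial time (Theorem~\ref{thm:32}). This matches the lower bound of \cite{BLS}. When the tolerances of the users are within a fixed factor of each other, we obtain an asymptotic approximation scheme (Theorem~\ref{thm:additive}).
\item \emph{Limits of Approximation}: For every fixed $\gamma>0$, approximating the number of beneficial users with additive error below $N^{1-\gamma}$ is NP-hard (Proposition~\ref{prop:hard}).
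\end{itemize}
The algorithms are centralized and deterministic. We do not claim that they are practical.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:problem} gives the negative results and two tools. Sections~\ref{sec:alg} and~\ref{sec:analysis} present and analyze the scheme. Section~\ref{sec:min} treats channel minimization. Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:concl} concludes.

\section{System Model}\label{sec:model}

\subsection{Communication and Computation Model}

We use the model of \cite{CJLF}. Each user $n\in\mathcal N=\{1,\dots,N\}$ either computes locally or offloads over one of $M$ channels. Its received power at the base station is $Q_n>0$. If the other users on its channel have total received power $\mu_n$, its rate is
\[
r_n=w\log_2\Big(1+\frac{Q_n}{\varpi_0+\mu_n}\Big),
\]
where $w$ is the bandwidth and $\varpi_0$ is the noise power.

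The overhead of local computing is a constant, while that of offloading strictly decreases with $r_n$. We remove users who cannot benefit even on an empty channel. Each remaining user has a break-even rate $\rho_n$, and it is beneficial exactly when
\[
\mu_n\le T_n\triangleq\frac{Q_n}{2^{\rho_n/w}-1}-\varpi_0 .
\]
The contention model of \cite{CJLF} leads to a condition of the same form, with contention weights in place of powers. Our results therefore cover both models.

The input consists of $M$, the numbers $Q_n>0$ and $T_n\ge0$, and a revenue $p_n>0$ for each user. All are rational and written in binary. After scaling, $Q_n$ and $T_n$ are integers.

\subsection{Packing Formulation}

We call $Q_n$ the \emph{weight} and $F_n\triangleq Q_n+T_n$ the \emph{tolerance} of user $n$. For a set $S$ of users, let
\[
Q(S)=\sum_{n\in S}Q_n,\quad p(S)=\sum_{n\in S}p_n,\quad F(S)=\min_{n\in S}F_n .
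\]

\begin{definition}
A set $S$ is \textbf{feasible} if it is empty or $Q(S)\le F(S)$. An \textbf{assignment} is a family of disjoint feasible sets, called channels. The \textbf{load} of a channel $S$ is $Q(S)$, and its users are \textbf{served}.
\end{definition}

A set is feasible exactly when all its users are beneficial on a common channel. Let $\OPT$ be the largest revenue of an assignment with at most $M$ channels. With unit revenues this is the problem of \cite{CJLF}. Let $\chi$ be the least number of channels that serve all users. This is the problem of \cite{BLS}, where $F_n$ is called the fragility.

We often treat a set $S$ as one indivisible user with parameters $Q(S)$, $F(S)$ and $p(S)$, and then call it a \emph{bundle}. A family of disjoint bundles is feasible exactly when its union is.

\section{Centralized Computation Offloading Problem}\label{sec:problem}

\subsection{Limits of Equilibria and of Algorithms}

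In the offloading game of \cite{CJLF}, each user chooses local computing or a channel so as to minimize its own overhead. Selecting the best equilibrium does not give a good approximation.

\begin{proposition}\label{prop:nash}
For all $N>M\ge1$ there is an instance with unit revenues and $\OPT\ge N-1$ in which every pure Nash equilibrium has exactly $M$ beneficial users.
\end{proposition}
\begin{proof}
Let every threshold be $N$. Take $M$ strong users of weight $2N$ and $N-M$ weak users of weight $1$. One channel can serve all weak users while the others serve $M-1$ strong users.

Suppose that some channel has no strong user. Its load is below $N$. Some strong user computes locally or shares a channel with another strong user, and it gains by moving there. At an equilibrium, each channel therefore has exactly one strong user. A weak user would then receive interference above $N$ on any channel, so it computes locally.
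\end{proof}

The next result limits what any polynomial-time algorithm can do.

\begin{proposition}\label{prop:hard}
For every fixed $\gamma\in(0,1)$, it is NP-hard to distinguish $\OPT=N$ from $\OPT\le N-N^{1-\gamma}$. This holds with unit revenues and with all tolerances within a factor $4/3$ of each other.
\end{proposition}
\begin{proof}
In the NP-hard 3-Partition problem \cite{GJ}, we are given $3m$ positive integers $x_j<Z$ with sum $mZ$, and ask whether they split into triples of sum $Z$. Put $R=(3m)^{\lceil1/\gamma\rceil}$, $V=3RZ$ and $M=mR$. For each copy $r=0,\dots,R-1$ and each $j$, create a user of weight $V+rZ+x_j$ and tolerance $3V+3rZ+Z$. Then $N=3mR$ and $R\ge N^{1-\gamma}$.

All tolerances lie in $(3V,4V)$, so no four users are feasible. Three users from copies $r_1\le r_2\le r_3$, whose integers have sum $x>0$, are feasible exactly when
\[
(r_2+r_3-2r_1)Z+x\le Z .
\]
This means that they come from one copy and $x\le Z$. If the required split exists, all users can be served. Otherwise each copy has at most $m-1$ disjoint feasible triples, and $\OPT\le2M+(m-1)R=N-R$.
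\end{proof}

Proposition~\ref{prop:hard} excludes a fully polynomial scheme, even one with an additive error $\poly(1/\eps)$, unless $\mathrm P=\mathrm{NP}$. It also shows the main obstacle. An instance can consist of many small, unrelated packing problems whose numbers almost coincide. An approximation scheme has to solve most of them separately.

\subsection{Structural Properties}

Our first tool adapts the sorting argument of \cite{BLS} to a subset of the users.

\begin{lemma}\label{lem:layout}
Let $S_1,\dots,S_m$ be an assignment with loads $L_1\le\dots\le L_m$, and let $U$ be a set of served users. In any order of nondecreasing tolerance, lay out the users of $U$ on $[0,Q(U))$ as consecutive half-open intervals of lengths $Q_n$. Also cut $[0,Q(U))$ into consecutive half-open segments $J_1,\dots,J_m$ of lengths $Q(S_b\cap U)$. If the interval of user $n$ meets $J_b$, then $F_n\ge L_b$.
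\end{lemma}
\begin{proof}
The users of $U$ with tolerance below $L_b$ belong to $S_1,\dots,S_{b-1}$. They come first in the layout, so they lie within $J_1\cup\dots\cup J_{b-1}$.
\end{proof}

We use Lemma~\ref{lem:layout} as follows. Channel $b$ stays feasible, and its load does not increase, if $S_b\cap U$ is replaced by users of tolerance at least $L_b$ and total weight at most $|J_b|$.

Our second tool handles a bounded number of channels.

\begin{lemma}\label{lem:few}
For $m$ channels and $\eta\in(0,1)$, an assignment with at least $1-\eta$ times the optimal revenue can be found in time $2^{\poly(m/\eta)}|I|^{O(1)}$.
\end{lemma}
\begin{proof}
For one channel, try each value of the least tolerance. What remains is a knapsack problem, which has a fully polynomial scheme \cite{IK}.

For $m$ channels, fix an optimal assignment, of revenue $V$, and put $k=\lceil2m/\eta\rceil$. Sort the users by nonincreasing revenue. By trying all prefixes, we may assume that we have one containing exactly $k$ served users, or all of them if there are fewer. Every served user outside the prefix has revenue at most $V/k$. Apply Lemma~\ref{lem:layout} to these outside users, using a fixed tolerance order. Move each user whose interval lies in one segment to that segment's channel, and drop the at most $m-1$ others. The loss is at most $\eta V/2$. Now the list of all users outside the prefix splits into $m$ consecutive ranges such that channel $b$ draws only on range $b$ and on the prefix.

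For the prefix we use color coding \cite{AYZ}. In time $2^{O(k)}N^{O(1)}$ one can construct a family of maps $\mathcal N\to\{1,\dots,k\}$ such that every set of at most $k$ users is mapped injectively by one of them \cite{NSS}. Compose these with all maps $\{1,\dots,k\}\to\{1,\dots,m\}$. One resulting coloring labels each served user of the prefix with its channel.

For each coloring, each $b$ and each possible range, solve the one-channel problem within a factor $1-\eta/2$ on that range together with the prefix users of color $b$. Dynamic programming over the range endpoints finds the best $m$ consecutive ranges. The channels obtained are disjoint, and for the right coloring their revenue is at least $(1-\eta/2)^2V$.
\end{proof}

\section{Computation Offloading Algorithm}\label{sec:alg}

The scheme rests on comparing each user's rank in tolerance order with that of the least tolerant user on its channel. If the two ranks are close, the user can be handled within a short block of ranks. If they are far apart, every lighter user of similar rank can replace it, so it suffices to count such users. A suitable scale makes the intermediate case rare.

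This argument loses a small fraction of all the users that it ranks, which can be far more than $\OPT$. We therefore apply it only to a \emph{core} of users, and let a linear program decide which users should enter the core.

\subsection{Preprocessing}

Let $1/\eps$ be an integer that is at least $50$, and set
\[
\delta=\eps^3,\qquad P=2/\eps,\qquad K=4\eps^{-10}.
\]
The case $M\ge N$ is trivial, and Lemma~\ref{lem:few} covers $M\le K^{7K}$. So assume $K^{7K}<M<N$.

We have $\max_n p_n\le\OPT\le N\max_n p_n$. Hence one of $O(\log N)$ scalings of the revenues satisfies
\begin{equation}\label{eq:scale}
M/2\le\OPT\le M .
\end{equation}
The algorithm tries them all, and we analyze the correct one.

As long as Lemma~\ref{lem:few}, with $m=1$ and $\eta=1/2$, finds a feasible set of revenue at least $1/\eps$, we \emph{reserve} that set and remove its users. Any $M$ or fewer reserved sets form an assignment, so by \eqref{eq:scale} at most $\eps M$ sets are reserved. Afterwards,
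\begin{equation}\label{eq:cap}
p(S)\le P\quad\text{for every feasible set }S .
\end{equation}
Until the proof of Theorem~\ref{thm:eptas}, ``user'' means a remaining user.

\subsection{Bundles, Blocks and Groups}

A \emph{core} is a set $H$ of users with $p(H)\le2M/\eps^2$. A \emph{scale} is one of the $K$ numbers $s\in\{1,K^7,K^{14},\dots,K^{7(K-1)}\}$. Given $H$ and $s$, put
\[
B=Ks,\qquad g=K^5s ,
\]
and note that $K^7s<M$. We make the following constructions.

\emph{Bundles.} A core user is \emph{small} if $p_n<\delta^2$. Every other core user is a bundle by itself. Sort the small users by nondecreasing tolerance and cut the list into \emph{windows} of revenue in $[\delta,2\delta)$, except that the last window may have less. Sort each window by nonincreasing $p_n/Q_n$ and cut it into bundles of revenue in $[\delta^2,2\delta^2)$, discarding a final remainder of revenue below $\delta^2$.

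Every bundle has revenue in $[\delta^2,P]$. By \eqref{eq:cap}, a feasible set contains at most $P/\delta^2\le K$ bundles. The number $h$ of bundles is at most $2M\eps^{-8}$, so
\begin{equation}\label{eq:unit}
hP/K\le\eps M .
\end{equation}

\emph{Blocks.} Rank the bundles $1,\dots,h$ by nondecreasing tolerance. Cut the ranking into \emph{blocks} of $B$ consecutive bundles, the last possibly shorter. Add $M$ further blocks that contain no bundles. There are at most $KM$ blocks.

\emph{Groups.} Cut the same ranking into \emph{stretches} of $K^7s$ consecutive bundles, the last possibly shorter. Divide each stretch into $K$ \emph{cells}, where cell $j$ holds the bundles with revenue in $((j-1)P/K,\,jP/K]$. Sort each cell by nondecreasing weight and cut it into \emph{groups} of exactly $g$ bundles, leaving fewer than $g$ ungrouped.

The \emph{proxy} of a group is an artificial user that has the largest weight, the least tolerance and the least revenue occurring in the group. Any member of the group can replace the proxy in a feasible set, without loss of revenue.

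\subsection{The Block Linear Program}

\begin{definition}
The \textbf{pool} of a block consists of its grouped bundles, $KB$ copies of the proxy of every group, and all users outside $H$. A \textbf{configuration} of the block is a family of at most $B$ disjoint nonempty feasible subsets of its pool.
\end{definition}

For a configuration $C$, let $p(C)$ be its revenue and $u_0(C)$ its number of channels. Let $u_G(C)$ count the members and proxies of group $G$ in $C$. For $n\notin H$, let $u_n(C)\in\{0,1\}$ indicate whether $C$ contains $n$. Then
\begin{equation}\label{eq:width}
u_0(C)\le B,\qquad u_G(C)\le2KB\le g .
\end{equation}

Suppose that configurations of distinct blocks together use each group at most $g$ times and each user outside $H$ at most once. We can then replace their proxies by distinct unused members of the groups. We call this \emph{realizing} the configurations. It gives an assignment of real users with at least the same revenue. By \eqref{eq:width}, a single configuration can always be realized, so \eqref{eq:cap} gives $p(C)\le Pu_0(C)\le PB$.

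The program $\mathrm{LP}(H,s)$ has a variable $x_{\beta,C}\ge0$ for each block $\beta$ and each of its configurations $C$. With $\bar u_j(x)=\sum_{\beta,C}u_j(C)x_{\beta,C}$, it reads
\begin{align*}
\max\quad&\val(x)\triangleq\textstyle\sum_{\beta,C}p(C)\,x_{\beta,C}\\
\text{subject to}\quad&\textstyle\sum_Cx_{\beta,C}\le1\quad\text{for each block }\beta,\\
&\bar u_0(x)\le M,\\
&\bar u_G(x)\le g\quad\text{for each group }G,\\
&\bar u_n(x)\le2\eps\quad\text{for each }n\notin H .
\end{align*}
The last constraints make collisions rare when we round. Because of them, the program need not be a relaxation of our problem. Growing the core will compensate for this.

\begin{lemma}\label{lem:solve}
A feasible solution of $\mathrm{LP}(H,s)$ with value within $\eps^2M$ of its optimum can be found in time $2^{2^{\poly(1/\eps)}}|I|^{O(1)}$.
\end{lemma}
\begin{proof}
We use approximate separation in the dual, as in \cite{KK,FGMS}. The dual has nonnegative variables $v_\beta,y_0,y_G,y_n$. It minimizes $\sum_\beta v_\beta+My_0+g\sum_Gy_G+2\eps\sum_ny_n$ subject to
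\begin{equation}\label{eq:dual}
v_\beta\ge p(C)-\textstyle\sum_jy_ju_j(C)\quad\text{for all }\beta,C,
\end{equation}
where $j$ ranges over $0$, the groups and the users outside $H$.

Given $y\ge0$ and $\beta$, subtract from the revenue of each pool element its price $y_G$ or $y_n$. Discard elements that are infeasible alone or have nonpositive revenue. Run Lemma~\ref{lem:few} on the pool for every $m\le B$, with $\eta=\eps^2/(2KBP)$. This maximizes the right side of \eqref{eq:dual} up to an additive error $\xi=\eps^2/(2K)$.

For a target $\zeta$, run the ellipsoid method \cite{GLS} on the dual constraints and the requirement that the objective be at most $\zeta$. There are two outcomes. If our procedure finds no violation at some point, raising each $v_\beta$ by $\xi$ makes that point dual feasible. The optimum is then at most $\zeta+\eps^2M/2$. Otherwise the method collects polynomially many constraints that are jointly infeasible. By duality, the primal restricted to the corresponding configurations has value above $\zeta$.

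The optimum lies in $[0,PM]$. We bisect on $\zeta$ to accuracy $\eps^2M/2$ and solve the last restricted primal, taking $x=0$ if there is none. The time bound follows from $B\le K^{7K}$.
\end{proof}

\subsection{Algorithm Design}

Algorithm~\ref{alg:main} is run for each scaling of the revenues. In each round, the users outside the core that the program uses heavily are added to the core. We will see that $H$ always remains a core under \eqref{eq:scale}. Under other scalings, we abandon a run as soon as $p(H)>2M/\eps^2$.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\State \textbf{reserve} feasible sets as in the preprocessing.
\For{each sequence of scales $s_1,\dots,s_{1/\eps}$}
\State $H\gets\varnothing$.
\For{$t=1,\dots,1/\eps$}
\State \textbf{solve} $\mathrm{LP}(H,s_t)$ by Lemma~\ref{lem:solve}, obtaining $x$.
\State \textbf{round} $x$ by Lemma~\ref{lem:round} and add the reserved sets.
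\State \textbf{record} the $M$ channels of highest revenue.
\State $H\gets H\cup\{n\notin H:\bar u_n(x)>\eps\}$.
\EndFor
\EndFor
\State \textbf{return} the best recorded assignment.
\end{algorithmic}
\caption{Approximation Scheme for Beneficial Offloading}\label{alg:main}
\end{algorithm}

\section{Performance Analysis}\label{sec:analysis}

\subsection{From the Linear Program to an Assignment}

\begin{lemma}\label{lem:round}
From a feasible solution $x$ of $\mathrm{LP}(H,s)$, one can compute in polynomial time an assignment with at most $M$ channels and revenue at least $(1-\eps)\val(x)-4\eps M$.
\end{lemma}
\begin{proof}
Independently for each block $\beta$, draw $C_\beta$ with probabilities $x_{\beta,C}$, giving the remaining probability to the empty configuration. Let $X_j=\sum_\beta u_j(C_\beta)$, so that $\E X_j=\bar u_j(x)$.

For each group $G$, delete $(X_G-g)^+$ of its proxies. There are enough of them, since at most $g$ real members are used. For each $n\notin H$, delete all but one occurrence, which takes at most $\binom{X_n}{2}$ deletions. Realize the configurations, and then delete $(X_0-M)^+$ channels. Each deleted proxy or channel costs at most $P$.

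Put $\tau_G=g/K$ and $\tau_0=M/K$. We have $\E X_G\le g$, $\E X_0\le M$, and $z^+\le\tau+z^2/(4\tau)$ for all real $z$ and $\tau>0$. So the final revenue is at least
\begin{align*}
\Psi={}&\sum_\beta p(C_\beta)-\sum_{n\notin H}p_n\binom{X_n}{2}\\
&-P\sum_j\Big(\tau_j+\frac{(X_j-\E X_j)^2}{4\tau_j}\Big),
\end{align*}
where $j$ ranges over $0$ and the groups.

Each $X_n$ is a sum of independent indicators, so $\E\binom{X_n}{2}\le(\E X_n)^2/2\le\eps\,\E X_n$. The second sum therefore has expectation at most $\eps\val(x)$. By independence and \eqref{eq:width},
\[
\mathrm{Var}\,X_G\le2KBg\le4\tau_G^2,\qquad\mathrm{Var}\,X_0\le BM\le4\tau_0^2,
\]
where we used $g=K^4B$ and $M>K^6B$. There are at most $h/g$ groups. By \eqref{eq:unit} and $P/K\le\eps$, the last term subtracted has expectation at most $2P(h+M)/K\le4\eps M$. Thus $\E\Psi\ge(1-\eps)\val(x)-4\eps M$.

After expanding the squares, every term of $\Psi$ depends on at most two blocks. We can therefore compute conditional expectations, and fix the blocks one at a time without decreasing the conditional expectation of $\Psi$.
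\end{proof}

Under \eqref{eq:scale}, no assignment with $M$ channels has revenue above $M$. Lemma~\ref{lem:round} thus implies that every feasible $x$ satisfies
\begin{equation}\label{eq:val}
\val(x)\le2M .
\end{equation}

\subsection{From an Assignment to Configurations}

\begin{lemma}\label{lem:structure}
Let $H$ be a core and let $O$ be an assignment with at most $M$ channels. For some scale $s$, one can choose a configuration for each block so that, in total, the configurations
\begin{enumerate}
\item have at most $M$ channels and use each group at most $g$ times;
\item contain each user outside $H$ at most once, and only if $O$ serves it;
\item have revenue at least $p(O)-12\eps M$.
\end{enumerate}
\end{lemma}
\begin{proof}
We modify $O$ in three steps. Users outside $H$ stay in place, and no load increases.

\emph{Step 1: Using whole bundles.} Apply Lemma~\ref{lem:layout} to the set $U$ of served small core users, in the order that defines the windows. For each nonempty segment $J_b$, mark the window of the user at its left endpoint. Delete the served users of marked windows, at a loss of at most $2\delta M$.

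Let $W$ be an unmarked window that meets $U$. The users of $W\cap U$ occupy an interval containing no left endpoint of a nonempty segment, so it lies within one $J_b$. The user at the left endpoint of $J_b$ belongs to an earlier window and has tolerance at least $L_b$. Hence \emph{every} user of $W$ has tolerance at least $L_b$.

Remove $W\cap U$ from the assignment, and give channel $b$ the longest initial sequence of bundles of $W$ with weight at most $Q(W\cap U)$. Once this is done for all unmarked windows, every channel is feasible. Extending the chosen sequence by the next bundle, or by the remainder, gives an initial part of $W$ of weight at least $Q(W\cap U)$. Since $W$ is sorted by $p_n/Q_n$, this part has revenue at least $p(W\cap U)$. So each window loses at most $2\delta^2$. The loss in this step is at most
\[
2\delta M+2\delta^2\big(p(H)/\delta+1\big)\le5\eps M .
\]

\emph{Step 2: Choosing the scale.} In each channel that now contains a bundle, call the bundle of least rank the \emph{anchor}. The \emph{lag} of a served bundle is its rank minus the rank of its anchor. Anchors and lags are kept fixed from here on.

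The $K$ ranges $[s,K^7s)$ are disjoint. Choose $s$ so that at most $h/K$ bundles have their lag in this range, and delete those bundles. Call the others \emph{near} if their lag is below $s$, and \emph{far} if it is at least $K^7s$.

Attach each channel to the block of its anchor, and attach the channels without an anchor to distinct empty blocks. Each block receives at most $B$ channels, which hold at most $KB$ bundles. Delete every near bundle that lies outside the block of its anchor. Such a bundle is among the first $s$ bundles after a block boundary, so there are at most $sh/B=h/K$ of them. By \eqref{eq:unit}, this step loses at most $2\eps M$.

\emph{Step 3: Replacing far bundles.} Delete the ungrouped bundles. In each cell, list the remaining far bundles as $f_1,f_2,\dots$ in the cell's weight order. Delete the first $g$ of them, or all if there are fewer. For $j>g$, replace $f_j$ by a proxy of the group containing $f_{j-g}$.

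That entire group precedes $f_j$ in weight order, so the proxy is no heavier than $f_j$. As $f_j$ is far, every bundle of its stretch is ranked above its anchor. The tolerance of the proxy is therefore at least that of the anchor, which is at least the load of the channel. So all channels remain feasible.

There are at most $K(h/(K^2g)+1)$ cells, and each loses at most $2g$ bundles. These deletions cost at most
\[
2hP/K+2gKP\le4\eps M,
\]
since $gKP=K^7s\cdot P/K\le\eps M$. Each replacement costs at most $P/K$, for a further $\eps M$ in total.

The channels attached to a block now form one of its configurations. A group has no more proxies in use than it had far members, and only its near members are still used. It is thus used at most $g$ times. The losses add up to at most $12\eps M$.
\end{proof}

The gap between near and far lags is what allows a group to be much larger than a block. Small packing problems, such as those in Proposition~\ref{prop:hard}, are then solved inside blocks, while no single block can exhaust a group.

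\subsection{Approximation Ratio}

\begin{theorem}\label{thm:eptas}
For every $\eps\in(0,1)$, a deterministic algorithm finds an assignment with at most $M$ channels and revenue at least $(1-\eps)\OPT$ in time $2^{2^{\poly(1/\eps)}}|I|^{O(1)}$. In particular, maximizing the number of beneficial users admits an efficient polynomial-time approximation scheme.
\end{theorem}
\begin{proof}
We analyze Algorithm~\ref{alg:main} under \eqref{eq:scale}. Let $Y$ be the set added to $H$ in a round. By \eqref{eq:val}, $\eps\,p(Y)\le\val(x)\le2M$. There are $1/\eps$ rounds, so $H$ always remains a core.

Let $O$ be an optimal assignment with the reserved users removed. We also write $O$ for the set of users that it serves. Consider the sequence of scales in which each $s_t$ is the scale given by Lemma~\ref{lem:structure} for $O$ and the core of round $t$. This is well defined, because that core depends only on the earlier scales.

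Fix a round of this sequence, with solution $x$ and added set $Y$. Delete the users of $Y$ from the configurations of Lemma~\ref{lem:structure}, and let $z$ be the indicator vector of the resulting configurations. Then
\[
\val(z)\ge p(O)-12\eps M-p(O\cap Y).
\]
The vector $x'=(1-\eps)x+\eps z$ is feasible. Indeed, both $x$ and $z$ satisfy the block, channel and group constraints. For $n\in Y$ we have $\bar u_n(z)=0$. For every other $n\notin H$ we have $\bar u_n(x)\le\eps$ and $\bar u_n(z)\le1$. In both cases $\bar u_n(x')\le2\eps$.

Lemma~\ref{lem:solve} now gives $\val(x)\ge\val(x')-\eps^2M$, which rearranges to
\[
\val(x)\ge\val(z)-\eps M .
\]
The sets $Y$ of the $1/\eps$ rounds are disjoint, and $p(O)\le M$. Some round therefore has $p(O\cap Y)\le\eps M$, and in that round $\val(x)\ge p(O)-14\eps M$. By Lemma~\ref{lem:round} and \eqref{eq:val}, the rounded assignment has revenue at least $p(O)-20\eps M$.

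Adding the reserved sets gives at most $(1+\eps)M$ channels, with revenue at least $\OPT-20\eps M\ge(1-40\eps)\OPT$. The best $M$ of them have revenue at least $(1-41\eps)\OPT$. It remains to rescale $\eps$. The time bound follows from Lemmas~\ref{lem:few} and~\ref{lem:solve}, since there are $K^{1/\eps}$ sequences of scales.
\end{proof}

Theorem~\ref{thm:eptas} shows that the NP-hardness proved in \cite{CJLF} forces no constant-factor loss, however unequal the users are.

\section{Extension to Channel Minimization}\label{sec:min}

We now require that every user be served. Theorem~\ref{thm:eptas} enters through the following consequence.

\begin{corollary}\label{cor:cover}
Fix $\eta\in(0,1)$. Given $h$ bundles that can be served by $k$ channels, one can serve them by at most $k+\lfloor\eta h\rfloor$ channels in polynomial time, without knowing $k$.
\end{corollary}
\begin{proof}
Give each bundle revenue $1$. For each $M\le h$, run Theorem~\ref{thm:eptas} with accuracy $\eta$ and put each unserved bundle on a new channel. Return the best result.
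\end{proof}

It thus suffices to merge the users into $O(\chi)$ bundles without increasing the optimum too much.

\subsection{Bundling Procedure}

Fix an integer $D\ge2$ and put $\sigma=1/(3D^2)$. Let $\mathcal U$ be a set of users and $\Lambda$ a power of two, and write $\hat F_n=\min\{F_n,\Lambda\}$. A user is \emph{heavy} if $Q_n>\sigma\Lambda$, \emph{light} if $Q_n\le\sigma\hat F_n$, and \emph{medium} otherwise. Given a set $A$ of at most $1/\sigma$ heavy users, we partition $\mathcal U$ into bundles as follows.
\begin{itemize}
\item Each medium user and each user of $A$ is a bundle by itself. The other heavy users form one bundle.
\item Sort the light users by nondecreasing tolerance. For each integer $u$, cut those with $2^u\le\hat F_n<2^{u+1}$ into consecutive \emph{runs}. A run is closed, and called full, as soon as its weight reaches $\sigma2^u$. The last run for each $u$ need not be full.
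\item All runs that are preceded by light users of total weight at least $\Lambda$ are merged into one \emph{tail} bundle. Every other run is a bundle.
\end{itemize}

\begin{lemma}\label{lem:bundle}
Suppose that an assignment with $m\ge1$ channels serves exactly $\mathcal U$, and that the channels other than one of largest load have total load at most $\Lambda$. Let $0<\lambda\le\min\{F(\mathcal U),\Lambda\}$ and $\ell=\log_2(\Lambda/\lambda)$. For some $A$, the following hold.
\begin{enumerate}
\item There are at most $15D^2m+\ell$ bundles.
\item All bundles except at most $m$ \textbf{spare} ones can be served by the same $m$ channels without increasing any load. Each spare bundle $S$ has $Q(S)\le\min\{F(S),\Lambda\}/D^2$.
\item The spare bundles can be served by at most $m/D+1+\ell/\log_2D$ further channels.
\end{enumerate}
\end{lemma}
\begin{proof}
Number the channels by nondecreasing load. Let $A$ be the set of heavy users outside channel $m$. Its weight is at most $\Lambda$, so $|A|\le1/\sigma$.

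For 1), feasibility gives $\sum_{n\in\mathcal U}Q_n/F_n\le m$. A medium user contributes more than $\sigma$ to this sum, and a full run with $2^u<\Lambda$ contributes at least $\sigma/2$. These account for at most $2m/\sigma$ bundles. At most $1/\sigma$ full runs with $2^u=\Lambda$ lie outside the tail, and at most $\ell+2$ runs are not full. Adding $A$, the heavy bundle and the tail gives at most
\[
2m/\sigma+2/\sigma+4+\ell\le5m/\sigma+\ell
\]
bundles.

For 2), leave the heavy and medium users in place, and apply Lemma~\ref{lem:layout} to the light users. Give each run that lies within one segment to that segment's channel. The first $m-1$ segments have total length at most $\Lambda$, so the whole tail goes to channel $m$. At most $m-1$ runs meet more than one segment, and these are the spare bundles. A run with index $u$ has weight below $3\sigma2^u=2^u/D^2$, which gives the stated bound.

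For 3), put a spare bundle $S$ in class $j$ if $\lambda D^j\le\min\{F(S),\Lambda\}<\lambda D^{j+1}$. Its weight is then below $\lambda D^{j-1}$, so any $D$ bundles of one class are feasible together. There are at most $1+\ell/\log_2D$ classes, and each needs at most one channel with fewer than $D$ bundles.
\end{proof}

Let $F_{\max}$ and $F_{\min}$ be the largest and smallest tolerances in the instance. We define a procedure $\Pack_D(\mathcal U)$. If $\mathcal U$ is feasible, it returns one channel. Otherwise it tries every power of two $\Lambda\in[1,2NF_{\max}]$ and every set $A$. Whenever all the resulting bundles are feasible, it applies Corollary~\ref{cor:cover} with $\eta=D^{-3}$. It returns the best assignment found, with one channel per user as the default. For fixed $D$, this takes polynomial time.

\begin{theorem}\label{thm:additive}
For every fixed $\eps>0$, a polynomial-time algorithm serves all users with at most
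\[
(1+\eps)\chi+1+\eps\log_2(F_{\max}/F_{\min})
\]
channels.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:bundle} to an optimal assignment, with $\lambda=F_{\min}$ and with $\Lambda$ the least power of two that is at least $\chi F_{\max}$. Then $\ell\le\chi+\log_2(F_{\max}/F_{\min})$. The number of channels used by $\Pack_D(\mathcal N)$ is at most
\[
\chi+\frac{\chi}{D}+1+\frac{\ell}{\log_2D}+\frac{15D^2\chi+\ell}{D^3}.
\]
It suffices to choose $D$ large in terms of $\eps$.
\end{proof}

\subsection{Optimal Approximation Ratio}

When the tolerances are widely spread, we serve the most tolerant users first and then recurse. The next lemma shows that a good place to cut always exists. From now on, $D=2^{400}$.

\begin{lemma}\label{lem:cut}
Let $\mathcal V$ be a set of users that needs exactly $k\ge2$ channels. There are $t\in\{2,\dots,k\}$ and $\lambda>0$ such that $\mathcal U=\{n\in\mathcal V:F_n\ge\lambda\}$ is nonempty, $\Pack_D(\mathcal U)$ uses at most $3t/2$ channels, and $k-t$ channels suffice for $\mathcal V\setminus\mathcal U$.
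\end{lemma}
\begin{proof}
Take an optimal assignment of $\mathcal V$. This time, number its loads in nonincreasing order, $L_1\ge\dots\ge L_k>0$, and put $\Sigma_j=\sum_{b>j}L_b$. Let $t\ge2$ be the least index with
\begin{equation}\label{eq:stop}
\Sigma_t\le tL_t/16 .
\end{equation}
It exists because $\Sigma_k=0$. Set $\lambda=L_t$. Every user of the first $t$ channels belongs to $\mathcal U$, so $k-t$ channels suffice for $\mathcal V\setminus\mathcal U$.

Let $X$ be the set of the other users of $\mathcal U$. Each has weight at most $\lambda$, and $Q(X)\le t\lambda/16$. Pack $X$ by First Fit into channels of load at most $\lambda$. These are feasible, and at most one has load at most $\lambda/2$. Together with the first $t$ channels, they serve $\mathcal U$ with
\[
m\le t+1+t/8\le2t
\]
channels. The first channel has the largest load, and the others have total load at most $\Sigma_1$.

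We next bound $\Sigma_1$. For $2\le j<t$, the minimality of $t$ gives $L_j<16\Sigma_j/j$, and hence
\[
\Sigma_{j-1}\le\Big(1+\frac{16}{j}\Big)\Sigma_j\le\Big(\frac{j+1}{j}\Big)^{16}\Sigma_j .
\]
Multiplying these inequalities and using \eqref{eq:stop}, we obtain
\[
\lambda\le\Sigma_1\le(t/2)^{16}\,\Sigma_{t-1}\le(t/2)^{16}(1+t/16)\lambda .
\]
Let $\Lambda$ be the least power of two that is at least $\Sigma_1$. Then $\lambda\le\Lambda\le t^{17}\lambda$, and Lemma~\ref{lem:bundle} applies with $\ell\le17t$. It gives $h\le31D^2t$ bundles, so $\eta h\le t/20$. We distinguish two cases.

\emph{Case 1: $t\le8$.} Here $Q(X)\le\lambda/2$. We use exactly one channel for $X$, even if $X$ is empty, so $m=t+1$. After the rearrangement in Lemma~\ref{lem:bundle}, this channel still has load at most $\lambda/2$. The spare bundles have total weight at most
\[
9\Lambda/D^2\le9\cdot8^{17}\lambda/D^2\le\lambda/2 .
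\]
All tolerances in $\mathcal U$ are at least $\lambda$, so the spare bundles can join this channel. Thus $t+1$ channels serve all bundles. Since $\lfloor\eta h\rfloor=0$, the procedure uses at most $t+1\le3t/2$ channels.

\emph{Case 2: $t\ge9$.} The spare bundles need at most $2t/D+1+17t/400\le1+t/20$ channels. The procedure therefore uses at most
\[
\Big(t+1+\frac t8\Big)+\Big(1+\frac t{20}\Big)+\frac t{20}=t+2+\frac{9t}{40}\le\frac{3t}{2}
\]
channels.
\end{proof}

The stopping rule \eqref{eq:stop} serves two purposes. At the index where it holds, little weight has to cross the cut. Its failure at the earlier indices keeps the loads $L_2,\dots,L_t$ within a factor polynomial in $t$.

\begin{theorem}\label{thm:32}
A deterministic polynomial-time algorithm serves all users with at most $3\chi/2$ channels. Equivalently, bin packing with fragile objects can be approximated with absolute ratio $3/2$.
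\end{theorem}
\begin{proof}
Number the users by nondecreasing tolerance. Let $c(i,j)$ be the number of channels used by $\Pack_D(\{i+1,\dots,j\})$. Compute $f(0)=0$ and
\[
f(j)=\min_{0\le i<j}\{f(i)+c(i,j)\},
\]
and return the assignment that attains $f(N)$.

We show by induction on $j$ that $f(j)\le3k/2$, where $k$ is the number of channels needed by $\{1,\dots,j\}$. If $k=1$, then $c(0,j)=1$. If $k\ge2$, the set $\mathcal U$ of Lemma~\ref{lem:cut} equals $\{i+1,\dots,j\}$ for some $i<j$. Therefore
\[
f(j)\le f(i)+c(i,j)\le\frac{3(k-t)}{2}+\frac{3t}{2}=\frac{3k}{2}.\qedhere
\]
\end{proof}

Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for this problem has a ratio below $3/2$, even asymptotically \cite{BLS}. Theorem~\ref{thm:32} is thus optimal in both the absolute and the asymptotic sense.

\section{Related Work}\label{sec:related}

Chen in \cite{Chen} studied an offloading game on one channel. Chen \emph{et al.} in \cite{CJLF} introduced the multi-channel model and the objective used here. They derived the threshold condition, proved NP-hardness, and bounded the price of anarchy in terms of the extreme powers and thresholds.

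The closest algorithmic work is that of Bansal \emph{et al.} in \cite{BLS}. Besides the bounds $3/2$ and $2$, they gave an algorithm that uses $\chi$ bins while exceeding tolerances by a factor $2$, and better guarantees for a special case arising in frequency allocation. Chan \emph{et al.} in \cite{CCYZZ} considered the online problem, and Clautiaux \emph{et al.} in \cite{CDIK} developed lower bounds and heuristics.

When all tolerances are equal, our maximization problem is the multiple knapsack problem with identical capacities. Kellerer in \cite{Kellerer} gave an approximation scheme for it. Chekuri and Khanna in \cite{CK} handled arbitrary fixed capacities, and Jansen in \cite{Jansen} obtained an efficient scheme. Fleischer \emph{et al.} in \cite{FGMS} obtained the ratio $1-1/e-\eps$ for separable assignment problems whose one-bin subproblem has a fully polynomial scheme, a class that includes ours. Sampling from configuration programs, with one bin per configuration, also underlies the schemes of Fairstein \emph{et al.} in \cite{FKS} and Doron-Arad \emph{et al.} in \cite{DKS}.

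Several of our ingredients are classical. Step~3 of Lemma~\ref{lem:structure} is the linear grouping of Fernandez de la Vega and Lueker \cite{FL}. The choice of scale is a shifting argument in the spirit of Hochbaum and Maass \cite{HM}. Merging small items is common in bin packing; see, for example, Rothvoss \cite{Rothvoss}. The parts specific to this paper are the separation of users by lag, the program over blocks of channels with a growing core, and the cut of Lemma~\ref{lem:cut}.

\section{Conclusion}\label{sec:concl}

For one base station with identical channels and fixed powers, we have shown that the number or revenue of beneficial users admits an efficient approximation scheme. We have also shown that the number of channels needed to serve everyone can be approximated within $3/2$. Unless $\mathrm P=\mathrm{NP}$, the first result cannot be made fully polynomial, and the ratio in the second cannot be lowered.

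Our results do not cover the other metric of \cite{CJLF}, the system-wide overhead, in which a user's cost varies continuously with its interference. It also remains to reduce the doubly exponential dependence on $1/\eps$, and to find a $3/2$-approximation with a practical running time.

\end{document}
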